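# Overload energy and frequency of multi-converter systems using power-limiting droop control under arbitrary bounded loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much energy projection-free power-limiting droop control lets through beyond the converter limits, compared with the least that any dispatch can achieve. We answer this for a linearized lossless network, zero initial integrator states, and every bounded time-varying load, feasible or not. We show that (i) frequencies and excess energies stay for all time within an explicit constant of a model that is driven by the total load and contains neither the network nor the droop gains, (ii) up to an additive constant, the required energy buffer is at most $\Gamma=\max_i 2d_i/(d_i+h_i)<2$ times the centralized optimum, where $d_i$ and $h_i$ are the shares of converter $i$ in the total power range and in the total inverse limiter gain, and (iii) this factor is best possible for every network and all gains. Hence the frequency is bounded if and only if the accumulated energy deficit and surplus of the system are bounded. Moreover, the controller is optimal up to an additive constant if and only if the limiter gains are inversely proportional to the power ranges. With other constants, the results extend to the projection-based controller and to sinusoidal power flow on sufficiently strong lines.

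## I. Introduction

A grid-forming converter imposes a voltage and supplies whatever power the network draws. It can therefore respect the limits of its energy source only indirectly, by changing its frequency. Until that change takes effect, the excess must come from a local buffer, such as the dc link. If the total load exceeds the total capacity, no change of frequency removes the excess, and the controls only decide which buffers supply it.

Power-limiting droop control adds two integrators to each droop controller, one per limit. Du, Lasseter, and Khalsa [1] showed in simulations and field tests that this type of control moves load away from overloaded sources, and that the frequency keeps falling when all sources are overloaded. Iraniparast and Groß proved global asymptotic stability of a projection-based version [2]. Building on [3], [4], they then introduced a projection-free version [5], established its semi-global exponential stability, and proposed a gain scaling that improves their bound on the convergence rate. Both [2] and [5] assume a constant, strictly feasible load.

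Tracking bounds for time-varying primal-dual dynamics, such as [6], [7], compare the state with a saddle point that moves at bounded speed. They do not apply to an overload, during which the underlying flow problem has no saddle point. This leaves the following question. *Under an arbitrary load, how much buffer energy do the decentralized limiters use, compared with a central dispatcher who knows the whole load profile?*

The main contribution of this work is the exact worst-case ratio, up to an additive constant that depends on the amplitude of the load but not on its profile or the time horizon. The ratio is less than two and does not depend on the network. It equals one exactly when the limiter gains are inversely proportional to the power ranges. This condition resembles the classical rule for droop gains [8], but no steady-state analysis reveals it, because the steady-state injections do not depend on the limiter gains. Without it, repeated overloads drain the buffers progressively further, even if the system has enough spare energy to refill them in between. We also find the exact ratio for loads that never fall below the total lower limit. Our main tool is a network-independent model that approximates the closed loop with bounded error on an infinite horizon.

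The closest ideas come from queueing theory. Reading multipliers as queues is standard [9]. Weighted queue lengths equalize under MaxWeight scheduling, which gives optimality in heavy traffic under a resource pooling condition [10]. A deterministic bound of this kind appears in [11], where the error scales with the cumulative fluctuation of the input. In our setting the equalization is produced by second-order network dynamics, the limits are two-sided, and the error stays bounded even if the cumulative fluctuation does not. Our Lyapunov function combines the distance to the set of equalized states, as in [12], with a primal-dual cross term, as in [3]. Our comparison lemma is a variant of the Lipschitz property of polyhedral Skorokhod problems [13]. We prove it directly to obtain a constant that is independent of the number of converters.

Sec. II describes the model and the performance measure, and Sec. III states the main results. Sec. IV presents the estimates behind them. Sec. V examines the role of the gains and of the modeling choices, Sec. VI works through an example, and Sec. VII concludes. The proofs are collected in the Appendix.

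### Notation

We write $[x]_+$ for the componentwise positive part, $\mathbb 1$ for the vector of ones, $\mathrm e$ for Euler's number, and $x(S)=\sum_{i\in S}x_i$. For a positive semidefinite matrix $K$, let $\langle x,y\rangle_K=x^{\mathsf T}Ky$ and $\|x\|_K^2=\langle x,x\rangle_K$. On $\mathbb R^{2n}$, the same symbols refer to $\operatorname{blkdiag}(K,K)$. Trajectories are locally absolutely continuous, and statements about their derivatives hold almost everywhere (a.e.).

## II. Preliminaries and network model

### A. Power network and converter model

We use the model of [5] with a time-varying load. The converters $\mathcal N=\{1,\dots,n\}$, $n\ge2$, are the nodes of a connected undirected graph with susceptances $w_{ij}>0$ and Laplacian $L$. The angles $\theta$, loads $P_L$, and injections $P$ satisfy
$$P=L\theta+P_L(t).\tag{1}$$
Converter $i$ has limits and setpoint $P_{\ell,i}<P_i^\star<P_{u,i}$, droop gain $m_i>0$, and limiter gain $k_i>0$. Let $M=\operatorname{diag}(m_i)$, $K=\operatorname{diag}(k_i)$, and
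$$g(P)=(g_\ell,g_u)=(P_\ell-P,\;P-P_u).$$
With integrator states $\lambda=(\lambda_\ell,\lambda_u)$ and time constant $\rho>0$, the nodal control law of [5, Sec. III-A] is
$$\dot\theta=\omega=M(P^\star-P)-K(y_u-y_\ell),\qquad \rho\dot\lambda=y-\lambda,\qquad y=[\rho g(P)+\lambda]_+ .\tag{2}$$

**Assumption 1 (Bounded load).** The load $P_L$ is measurable, and there is $\sigma>0$ such that $|P_{L,i}(t)-P_{\ell,i}|\le\sigma$ and $|P_{L,i}(t)-P_{u,i}|\le\sigma$ for all $i$ and $t\ge0$. Moreover, $\lambda(0)=0$.

The initial angles are arbitrary, and the load need not be continuous or feasible. The vector field is globally Lipschitz in the state, so solutions exist for all time. They satisfy $\lambda\ge0$ and
$$\dot\lambda=g(P)+r,\qquad r:=[-g(P)-\lambda/\rho]_+ .\tag{3}$$
Each component of $r$ vanishes when the corresponding component of $y$ is positive.

The total load is $D=\mathbb 1^{\mathsf T}P_L$, and the total limits are $D_\ell=\mathbb 1^{\mathsf T}P_\ell$ and $D_u=\mathbb 1^{\mathsf T}P_u$. The power ranges are $\Delta_i=P_{u,i}-P_{\ell,i}$ and $\Delta=D_u-D_\ell$. Our results are expressed through two probability vectors,
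$$d_i:=\frac{\Delta_i}{\Delta},\qquad h_i:=\frac{1}{Hk_i},\qquad\text{where } H:=\sum_{j}\frac1{k_j}.$$

### B. Control objective

Consider a buffer that supplies all power above $P_{u,i}$ and is refilled with the spare power when $P_i<P_{u,i}$. The next definition records its depth of discharge, and the analogous quantity for the lower limit.

**Definition 1 (Excess energy and buffer requirement).** For an injection profile $P$, let
$$E_{u,i}(t)=\max_{0\le\tau\le t}\int_\tau^t(P_i-P_{u,i}),\qquad E_{\ell,i}(t)=\max_{0\le\tau\le t}\int_\tau^t(P_{\ell,i}-P_i).$$
The buffer requirement up to time $t$ is
$$J(t)=\sum_{i}\max_{0\le\tau\le t}\max\{E_{u,i}(\tau),E_{\ell,i}(\tau)\}.$$

Applying this definition to the system as a whole gives its energy deficit and surplus,
$$Q_u(t)=\max_{0\le\tau\le t}\int_\tau^t(D-D_u),\qquad Q_\ell(t)=\max_{0\le\tau\le t}\int_\tau^t(D_\ell-D),$$
and $J^\star(t)=\max_{0\le\tau\le t}\max\{Q_u(\tau),Q_\ell(\tau)\}$. These depend only on the total load.

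**Proposition 1 (Centralized optimum).** Every locally integrable profile with $\mathbb 1^{\mathsf T}P=D$ satisfies $\sum_iE_{u,i}\ge Q_u$, $\sum_iE_{\ell,i}\ge Q_\ell$, and $J\ge J^\star$. The dispatch $P=P_\ell+(D-D_\ell)d$ attains all three bounds at all times.

This dispatch requires every converter to know the total load. Under (2), converter $i$ measures only $P_i$.

## III. Pooled dynamics & summary of main results

### A. Pooled dynamics

When the integrators are large, $\omega_i$ is dominated by $-k_i(\lambda_{u,i}-\lambda_{\ell,i})$. Synchronization should therefore keep $\lambda$ near the cone
$$\mathcal C=\{\lambda\in\mathbb R^{2n}_{\ge0}:\lambda_u-\lambda_\ell\in\operatorname{span}(h)\}.$$
We replace the network by this constraint and the power balance.

**Definition 2 (Pooled dynamics).** A trajectory $\hat\lambda$ in $\mathcal C$ solves the pooled dynamics if there are locally integrable $\hat P$ and $\hat r$ such that
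$$\dot{\hat\lambda}=g(\hat P)+\hat r,\qquad \mathbb 1^{\mathsf T}\hat P=D,\qquad \hat r\ge0,\qquad \hat r^{\mathsf T}\hat\lambda=0.\tag{4}$$
We set $\hat q=\mathbb 1^{\mathsf T}(\hat\lambda_u-\hat\lambda_\ell)$ and, unless stated otherwise, $\hat\lambda(0)=0$.

The pooled dynamics depend only on $D$, $h$, and the limits.

**Proposition 2 (Well-posedness).** For bounded measurable $D$ and every initial state in $\mathcal C$, there is a unique solution $\hat\lambda$. The $\|\cdot\|_K$-distance between two solutions with the same $D$ is nonincreasing.

To state the approximation error, let $\alpha$ be the smallest nonzero eigenvalue of $K^{1/2}LK^{1/2}$, and define
$$\mu=\max_i\frac{m_i}{k_i},\qquad T_0=\rho+\mu+\alpha^{-1/2},\qquad \Sigma=\sigma\Big(\sum_ik_i\Big)^{1/2},$$
$$R=\max\Big\{\|\theta(0)\|_L,\ \frac{40\,\Sigma T_0^2}{\rho}\Big\},\qquad \bar\sigma=\sigma+R\max_i\sqrt{2L_{ii}},$$
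$$\varepsilon=H\max_i\big\{2\sqrt{k_i}\,R+(m_i+2\rho k_i)\bar\sigma\big\},\qquad C=11\varepsilon.\tag{5}$$
These constants depend on the load only through $\sigma$.

**Theorem 1 (Approximation for all time).** Under Assumption 1, the solution of (1)–(2) satisfies, for all $t\ge0$ and $i\in\mathcal N$, $\|\theta\|_L\le\sqrt2R$ and
$$|H\omega_i+\hat q|\le C,\qquad |E_{u,i}-\hat\lambda_{u,i}|\le h_iC,\qquad |E_{\ell,i}-\hat\lambda_{\ell,i}|\le h_iC .$$

Thus injections and frequency differences remain bounded even when the frequency diverges. Changing the topology, the droop gains, or the location of the load alters the frequency by only a bounded amount.

### B. Exact worst-case ratio

Define
$$\Gamma=\max_{i\in\mathcal N}\frac{2d_i}{d_i+h_i},\qquad \Gamma_+=\max_{S\subseteq\mathcal N}\frac{1+d(S)}{1+h(S)}.\tag{6}$$
Each equals one if and only if $h=d$. We show in Sec. IV-C that $1\le\Gamma_+\le\Gamma<2$.

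**Theorem 2 (Energy and frequency bounds).** Under Assumption 1, the solution of (1)–(2) satisfies, for all $t\ge0$ and $i\in\mathcal N$,
$$J^\star\le J\le\Gamma J^\star+C,\tag{7a}$$
$$0\le\sum\nolimits_jE_{u,j}-Q_u\le(\Gamma-1)J^\star+C,\tag{7b}$$
$$|H\omega_i+Q_u-Q_\ell|\le(\Gamma-1)J^\star+C,\tag{7c}$$
as well as (7b) with $\ell$ in place of $u$. If $D(t)\ge D_\ell$ for all $t$, then $\Gamma$ can be replaced by $\Gamma_+$.

Both factors are attained asymptotically by square waves whose mean is the total capacity.

**Theorem 3 (Worst-case loads).** Let $Q_0,P_+>0$, and let $(\Gamma',P_-)$ be either $(\Gamma,\Delta/(2-\Gamma))$ or $(\Gamma_+,\Delta)$. Suppose that Assumption 1 holds and that, starting at $t=0$, the total load alternates between $D_u+P_+$ for a time $Q_0/P_+$ and $D_u-P_-$ for a time $Q_0/P_-$. At the end $t_j$ of the $j$th overload, $J^\star=Q_u=Q_0$ and $Q_\ell=0$, whereas
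$$\lim_{j\to\infty}\hat\lambda(t_j)=(0,\Gamma'Q_0h),\qquad \lim_{t\to\infty}J(t)\ge\Gamma'Q_0-C .$$

For $P_L=D\mathbb 1/n$, the constant $C$ is independent of $Q_0$. Letting $Q_0\to\infty$ and using Theorem 1 shows that none of the upper bounds in (7) holds with a smaller factor, even with a larger additive constant. This is true for every network and all gains. The second load in Theorem 3 satisfies $D\ge D_\ell$, so $\Gamma_+$ is also best possible for its class.

**Corollary 1 (Loads with bounded frequency).** Under Assumption 1,
$$J^\star(t)-C\le H\sup_{0\le\tau\le t}|\omega_i(\tau)|\le\Gamma J^\star(t)+C .$$
In particular, the frequencies are bounded if and only if $Q_u$ and $Q_\ell$ are bounded.

**Corollary 2 (Optimal limiter gains).** For fixed $\theta(0)$, the following are equivalent:

1. The product $k_i(P_{u,i}-P_{\ell,i})$ is the same for all $i$.
2. For every $\sigma$, the difference $J-J^\star$ is bounded uniformly over time and over all loads satisfying Assumption 1.

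In this case, the total excess energies are within $C$ of their minimum at every instant, and $|\omega_i+(Q_u-Q_\ell)/H|\le C/H$.

We call such gains *matched*. With matched gains, each converter can read the net energy deficit of the whole system from its own frequency, up to the error $C$.

## IV. Analysis of the networked and pooled dynamics

### A. Synchronization of the integrators

Let $x=\lambda_u-\lambda_\ell$, $q=\mathbb 1^{\mathsf T}x$, and $\tilde x=x-qh$. The first lemma shows that $\lambda$ stays near $\mathcal C$, although it may travel arbitrarily far along it.

**Lemma 1 (Bounded disagreement).** Under Assumption 1, for all $t$ and $i$,
$$\|\theta\|_L\le\sqrt2R,\qquad|\tilde x_i|\le h_i\varepsilon,\qquad |H\omega_i+q|\le\varepsilon .$$
Moreover, $r_{u,i}>0$ implies $\lambda_{u,i}\le h_i\varepsilon/2$, and likewise for $\ell$.

### B. Comparison with the pooled dynamics

Let $z_i=(\lambda_{u,i}+\lambda_{\ell,i})/h_i$ and $v_i=\Delta_i/h_i$. From (3),
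$$\dot q=2D-D_u-D_\ell+\sum_i(r_{u,i}-r_{\ell,i}),\qquad \dot z_i=-v_i+\frac{r_{u,i}+r_{\ell,i}}{h_i}.\tag{8}$$
The pooled dynamics satisfy the same equations with hats. However, $r$ acts near the boundary of the orthant, while $\hat r$ acts only on it. The next lemma shows that the resulting errors do not accumulate.

**Lemma 2 (Dimension-free comparison).** Let $\delta>0$, and let $\chi,\xi_1,\dots,\xi_n$ start at zero and satisfy
$$\dot\chi=\sum_ih_i(a_i-b_i),\qquad\dot\xi_i=a_i+b_i$$
with locally integrable $a_i,b_i$. Suppose that $a_i(\xi_i+\chi)\le0$ whenever $|\xi_i+\chi|>\delta$, and that $b_i(\xi_i-\chi)\le0$ whenever $|\xi_i-\chi|>\delta$. Then $|\chi|\le(2\mathrm e-1)\delta$ and $|\xi_i|\le2\mathrm e\delta$ for all time.

### C. Structure of the pooled dynamics

This subsection concerns only (4), so we omit the hats. We have
$$\lambda_{u,i}=\tfrac12h_i(z_i+q),\qquad\lambda_{\ell,i}=\tfrac12h_i(z_i-q),\qquad z_i\ge|q|.$$
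Hence $r_u=0$ where $q>0$, and $r_\ell=0$ where $q<0$. The totals $\Lambda_u=\mathbb 1^{\mathsf T}\lambda_u$ and $\Lambda_\ell=\mathbb 1^{\mathsf T}\lambda_\ell$ satisfy $q=\Lambda_u-\Lambda_\ell$ and
$$\dot\Lambda_u=D-D_u+\mathbb 1^{\mathsf T}r_u,\qquad\dot\Lambda_\ell=D_\ell-D+\mathbb 1^{\mathsf T}r_\ell.\tag{9}$$
Thus $r_{u,i}$ is spare power that goes unused because the buffer of converter $i$ is already full. We need to bound how depleted the other buffers can be when this happens.

For $\kappa\ge0$, define
$$\psi(\kappa)=\tfrac12\Big(\kappa+\sum_ih_i\min\{\kappa,v_i\}\Big)=\kappa-\tfrac12\sum_ih_i[\kappa-v_i]_+ .$$
This function is strictly increasing. For $\kappa>0$, the ratio $\kappa/\psi(\kappa)$ is nondecreasing and lies in $[1,2)$. With $\kappa_0=\max_iv_i$ and $\kappa_+=\Gamma_+\Delta$,
$$\psi(\kappa_0)=\frac{\kappa_0+\Delta}{2}=\frac{\kappa_0}{\Gamma}=\frac{\Delta}{2-\Gamma},\qquad \psi(\kappa_+)=\Delta=\frac{\kappa_+}{\Gamma_+}.\tag{10}$$
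The value of $\psi(\kappa_+)$ follows from
$$2\psi(\kappa)-2\Delta=\min_{S\subseteq\mathcal N}\{\kappa(1+h(S))-\Delta(1+d(S))\}.$$
Since $\kappa_0\ge\sum_ih_iv_i=\Delta$, we have $\psi(\kappa_0)\ge\psi(\kappa_+)$. Therefore $\kappa_+\le\kappa_0$ and $1\le\Gamma_+\le\Gamma<2$.

Let $X(t)=\max_{0\le\tau\le t}|q(\tau)|$.

**Lemma 3 (Peaks and slopes).** The solution of (4) that starts at zero has the following properties.

(i) For $0\le t_0\le t$,
$$z_i(t)=\max\Big\{z_i(t_0)-v_i(t-t_0),\ \max_{0\le\tau\le t-t_0}\big(|q(t-\tau)|-v_i\tau\big)\Big\}.\tag{11}$$

(ii) We have $z_i\le X$. The running maxima of $\max\{\lambda_{u,i},\lambda_{\ell,i}\}$ and $\max\{\Lambda_u,\Lambda_\ell\}$ are $h_iX$ and $X$, respectively.

(iii) Where $q<0$, $\dot\Lambda_\ell=D_\ell-D$. Where $q=0$, $\dot\Lambda_\ell\le0$.

(iv) Let $\kappa\ge0$. Where $q>0$ and $D\ge D_u-\psi(\kappa)$, we have $\dot q\ge-\kappa$ and $\dot\Lambda_\ell\le\kappa-\psi(\kappa)$.

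**Lemma 4 (Unused spare power).** Let $\gamma=1-1/\Gamma$. For the solution of (4) that starts at zero, a.e.,
$$r_u\ne0\ \Rightarrow\ \Lambda_u\le\gamma X,\qquad r_\ell\ne0\ \Rightarrow\ \Lambda_\ell\le\gamma X.\tag{12}$$
If $D\ge D_\ell$ at all times, then (12) holds with $\gamma=1-1/\Gamma_+$. For this value of $\gamma$, we then also have $\Lambda_\ell\le\gamma X$ at all times.

## V. Sensitivity analysis

### A. Impact of the control gains

The tuning of [5, Thm. 2] replaces $(k_i,\rho)$ by $(sk_i,\rho/\sqrt s)$. It leaves $h$ unchanged, and hence also the pooled dynamics, $\Gamma$, and $\Gamma_+$.

**Proposition 3 (Scaling of the gains).** For $s\ge1$, the constant (5) of the scaled controller is at most $C/\sqrt s$. This order is exact: for $\theta(0)=0$, there are a constant load and $c>0$ such that $J^\star\equiv0$ and $\sup_tJ(t)\ge c/\sqrt s$ for all $s\ge1$.

As $s\to\infty$, the excess energies therefore converge to $\hat\lambda$ uniformly on $[0,\infty)$. The scaling removes the additive loss in (7a), but not the factor $\Gamma$. It also divides $H$ by $s$. By Corollary 1, the frequency excursion caused by any given overload then grows linearly in $s$.

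Unmatched gains have a second effect. After an overload, the converters initially share the spare capacity in proportion to $h$. This can push a converter with $h_i>d_i$ below its lower limit although the total load is feasible. Its lower integrator then charges and can drive the frequency above nominal.

**Proposition 4 (Frequency rebound).** Let Assumption 1 hold, and let $Q_0,P_+>0$ and $t_1=Q_0/P_+$. Suppose that $D=D_u+P_+$ on $[0,t_1)$ and $D_\ell\le D\le D_u$ afterwards. Then $|H\omega_i(t_1)+Q_0|\le C$, and
$$H\omega_i(t)\le(1-1/\Gamma_+)Q_0+C\quad\text{for all }t.$$
If $D=D_\ell$ after $t_1$, then $H\omega_i(t)\ge(1-1/\Gamma_+)Q_0-C$ for all sufficiently large $t$.

### B. Impact of the network and controller model

**Proposition 5 (Sinusoidal power flow).** Replace (1) by
$$P_i=\sum_jw_{ij}\sin(\theta_i-\theta_j)+P_{L,i}.$$
Let $R'$ and $C'$ be the constants $R$ and $C$ computed with $2\sigma$ in place of $\sigma$. If the smallest susceptance satisfies $w_{\min}\ge R'^6/(4\sigma^2)$, then Theorems 1–3 hold with $R'$ and $C'$.

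For $\theta(0)=0$, scaling up all susceptances by a common factor does not increase $R'$. The condition then holds on any connected graph with sufficiently strong lines.

After rescaling its integrators, the projection-based controller of [2] reads
$$\omega=M(P^\star-P)-Kx-K_P([g_u]_+-[g_\ell]_+),\qquad\dot\lambda=g+r.\tag{13}$$
Here $K_P$ is a positive diagonal matrix, $r_j=[-g_j]_+$ if $\lambda_j=0$, and $r_j=0$ otherwise.

**Proposition 6 (Projection-based control).** Theorems 1–3 hold for every Carathéodory solution of (1) and (13) on $[0,\infty)$, with other constants $R$ and $C$ that again depend on the load only through $\sigma$.

The two controllers therefore have the same worst-case ratio, and their frequencies remain a bounded distance apart under every bounded load.

## VI. Case study

The three converters in [5, Table I] have identical limits and limiter gains. They are matched, so $\Gamma=1$ although their droop gains differ.

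Now keep the limiter gains identical and let the power ranges have the ratio $1:1:7$. Then $\Gamma=7/5$ and $\Gamma_+=4/3$. We solve the pooled dynamics in closed form, in units with $\Delta=1$, for the load of Theorem 3 with $P_+=P_-=1$. Here $v=(1/3,1/3,7/3)$. Starting from the $j$th peak $\hat q=X_j$, one period has three stages.

1. For a time $3X_j/4$, $\hat q$ falls with slope $-4/3$, and the two small converters run below their lower limits. At the end, $\Lambda_u=\Lambda_\ell=X_j/4$.
2. The buffer of the large converter is now full. For the remaining time $Q_0-3X_j/4$, the total $\Lambda_u$ decreases at rate $1/6$, although the spare capacity is $1$.
3. The next overload adds $Q_0$ to $\Lambda_u$.

Hence $X_{j+1}=\tfrac38X_j+\tfrac56Q_0$ with $X_1=Q_0$, and
$$\frac{X_j}{Q_0}=\frac43-\frac13\Big(\frac38\Big)^{j-1}\approx1,\ 1.21,\ 1.29,\ 1.32,\ \dots$$
Identical overloads thus cause successively deeper frequency dips. After a single overload, the frequency of the pooled model can rebound above nominal by one quarter of the dip. Limiter gains in the ratio $7:7:1$ remove both effects.

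## VII. Conclusion and outlook

We determined, up to a bounded error, how power-limiting droop control responds to an arbitrary bounded load on a linearized lossless network when its integrators start at zero. Its worst-case buffer requirement relative to centralized dispatch is the factor $\Gamma<2$. Choosing the limiter gains inversely proportional to the power ranges makes it optimal up to an additive constant.

The constant $C$ is explicit but conservative, so the bounds are most informative for long overloads or high gains. The model also omits measurement filters, current limits, losses, and load shedding. Including these effects and sharpening $C$ are natural next steps.

## VIII. Appendix

**Proof of Proposition 1.** A sum of maxima is at least the maximum of the sum, which gives the inequalities. The stated dispatch has $P_i-P_{u,i}=d_i(D-D_u)$ and $P_{\ell,i}-P_i=d_i(D_\ell-D)$. Thus $E_{u,i}=d_iQ_u$ and $E_{\ell,i}=d_iQ_\ell$. ∎

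**Proof of Proposition 2.** The cone $\mathcal C$ is the intersection of an orthant and a subspace, and $Kh=\mathbb 1/H$. Its normal cone with respect to $\langle\cdot,\cdot\rangle_K$ is therefore given by
$$-N_{\mathcal C}(\lambda)=\{(-p,p)+r:\ \mathbb 1^{\mathsf T}p=0,\ r\ge0,\ r^{\mathsf T}\lambda=0\}.$$
Hence (4) is the inclusion $\dot{\hat\lambda}\in f-N_{\mathcal C}(\hat\lambda)$ with $f=g(D\mathbb 1/n)$. For a closed convex set, a locally square integrable $f$, and an initial state in the set, such an inclusion has a locally absolutely continuous solution [14, Thms. 3.4 and 3.6].

Choosing $(\hat P,\hat r)$ of least norm makes these functions measurable. They are locally integrable because $\hat r\ge0$ and $\hat r_{u,i}+\hat r_{\ell,i}=\dot{\hat\lambda}_{u,i}+\dot{\hat\lambda}_{\ell,i}+\Delta_i$. By monotonicity of $N_{\mathcal C}$, the distance between solutions is nonincreasing, which also gives uniqueness. ∎

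**Proof of Lemma 1.** Let $p=L\theta$, $N=\|\dot\lambda\|_K$, and $Y=\|\tilde x\|_K$. Let $\bar\lambda$ be the $\|\cdot\|_K$-projection of $\lambda$ onto $\mathcal C$.

*Step 1: Norm estimates.* Since $\langle\tilde x,h\rangle_K=0$, $Y$ is the distance from $x$ to $\operatorname{span}(h)$. Moreover, $(\lambda_\ell+[\tilde x]_+,\lambda_u+[-\tilde x]_+)\in\mathcal C$. Hence
$$Y/\sqrt2\le\|\lambda-\bar\lambda\|_K\le Y.$$
We have $g(P)=(-p,p)+g(P_L)$ with $\|g(P_L)\|_K\le\sqrt2\Sigma$. From $\dot\lambda\ge g(P)$ we get $|p_i|\le\max\{\dot\lambda_{u,i},\dot\lambda_{\ell,i}\}+\sigma$, so
$$\|p\|_K\le N+\Sigma,\qquad\|P-P^\star\|_K\le N+2\Sigma .$$
For $\tilde\theta=\theta-(h^{\mathsf T}\theta)\mathbb 1$, the vector $K^{-1/2}\tilde\theta$ is orthogonal to the kernel of $K^{1/2}LK^{1/2}$. Therefore
$$\alpha\|\tilde\theta\|_{K^{-1}}^2\le\|\theta\|_L^2\le\|p\|_K^2/\alpha .$$

*Step 2: Energy.* The function $W=\frac12\|\theta\|_L^2+\frac12\|\lambda-\bar\lambda\|_K^2$ is continuously differentiable in the state, and
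$$\dot W=p^{\mathsf T}\omega+\langle\lambda-\bar\lambda,\dot\lambda\rangle_K.$$
Using $\lambda=y-\rho\dot\lambda$, $\langle y-\bar\lambda,r\rangle_K\le0$, and $\langle\bar\lambda,(-p,p)\rangle_K=0$, we obtain
$$\langle\lambda-\bar\lambda,\dot\lambda\rangle_K\le-\rho N^2+p^{\mathsf T}K(y_u-y_\ell)+\langle y-\bar\lambda,g(P_L)\rangle_K .$$
The middle term cancels the limiter term in $p^{\mathsf T}\omega$. The droop term satisfies $p^{\mathsf T}M(P^\star-P)\le\sum_im_i\sigma^2/4\le\mu\Sigma^2/4$. Thus
$$\dot W\le-\rho N^2+\sqrt2\,\Sigma(Y+\rho N)+\tfrac\mu4\Sigma^2 .\tag{14}$$

*Step 3: Cross term.* Let $U=\theta^{\mathsf T}\tilde x=\tilde\theta^{\mathsf T}\tilde x=\tilde\theta^{\mathsf T}x$, so that $\dot U=\omega^{\mathsf T}\tilde x+\tilde\theta^{\mathsf T}\dot x$. We have $\omega=M(P^\star-P)-Kx-\rho K\dot x$, $\langle\tilde x,x\rangle_K=Y^2$, and $\|\dot x\|_K\le\sqrt2N$. By Step 1,
$$\dot U\le-Y^2+2(\rho+\mu)Y(N+\Sigma)+\tfrac2\alpha(N+\Sigma)^2\le-\tfrac12Y^2+4T_0^2(N^2+\Sigma^2).\tag{15}$$
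Step 1 also gives $|U|\le\sqrt2T_0W$ and $W\le T_0^2(N^2+\Sigma^2)+\frac12Y^2$.

*Step 4: Boundedness.* Put $\eta=\rho/(16T_0^2)$ and $V=W+\eta U$. Since $\eta T_0\le1/16$, we have $0.9W\le V\le1.1W$. Combine (14) and (15) with
$$\sqrt2\rho\Sigma N\le\tfrac\rho4N^2+2\rho\Sigma^2,\qquad\sqrt2\Sigma Y\le\tfrac\eta4Y^2+\tfrac2\eta\Sigma^2 .$$
This yields
$$\dot V\le-\tfrac\rho2N^2-\tfrac\eta4Y^2+\big(\tfrac2\eta+\tfrac\mu4+\tfrac{9\rho}4\big)\Sigma^2\le-\tfrac\eta2W+\big(\tfrac2\eta+3T_0\big)\Sigma^2 .$$
Hence $\dot V\le0$ whenever $W\ge4.4\Sigma^2/\eta^2$, and
$$W\le\tfrac{11}9\max\{\tfrac12\|\theta(0)\|_L^2,\ 4.4\Sigma^2/\eta^2\}\le R^2 .$$
It follows that $\|\theta\|_L\le\sqrt2R$ and $Y\le2R$.

*Step 5: Componentwise bounds.* Since $|p_i|\le\sqrt{L_{ii}}\|\theta\|_L$, all components of $g(P)$ and $P-P^\star$ are bounded in absolute value by $\bar\sigma$. So are those of $(y-\lambda)/\rho$. Moreover, $|\tilde x_i|/h_i=Hk_i|\tilde x_i|\le2H\sqrt{k_i}R$. By (2),
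$$|H\omega_i+q|\le|\tilde x_i|/h_i+H(m_i+2\rho k_i)\bar\sigma\le\varepsilon .$$
Finally, by (3), $r_{u,i}>0$ implies $\lambda_{u,i}\le\rho\bar\sigma\le h_i\varepsilon/2$, and likewise for $\ell$. ∎

**Proof of Lemma 2.** Fix $T$ and let $\bar\chi=\max_{[0,T]}|\chi|$. If $\xi_i>\bar\chi+\delta$, then $a_i,b_i\le0$. If $\xi_i<-\bar\chi-\delta$, then $a_i,b_i\ge0$. Hence $|\xi_i|\le\bar\chi+\delta$ on $[0,T]$, and it suffices to prove $\bar\chi+\delta\le2\mathrm e\delta$.

We may assume $\bar\chi>\delta$. The hypotheses are invariant under $(\chi,a,b)\mapsto(-\chi,b,a)$. After decreasing $T$, we may thus also assume $\chi(T)=\bar\chi$. Let $t_0$ be the last time before $T$ with $\chi=\delta$.

On $(t_0,T]$, $\xi_i\ge0$ implies $a_i\le0$, and $\xi_i\le0$ implies $b_i\ge0$. Therefore, a.e. on this interval,
$$a_i-b_i\le-\tfrac{\mathrm d}{\mathrm dt}|\xi_i| .$$
If $|\xi_i|<\chi-\delta$, then both $a_i\le0$ and $b_i\ge0$.

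Let $t_i$ be the last time in $[t_0,T]$ with $|\xi_i|\ge\chi-\delta$. It exists because $t_0$ qualifies. Put $f=\bar\chi+2\delta-\chi>0$. For $t\in[t_i,T]$, we have $\int_t^T(a_i-b_i)\le0$. For $t\in[t_0,t_i)$,
$$\int_t^T(a_i-b_i)\le|\xi_i(t)|-|\xi_i(t_i)|\le f(t_i).$$
Since $f(t)=2\delta+\int_t^T\dot\chi$, we obtain
$$f(t)\le2\delta+\sum_{i:\,t_i>t}h_if(t_i),\qquad t\in[t_0,T].$$
Relabel so that $t_1\ge\dots\ge t_n$, and let $S_j=2\delta+\sum_{i\le j}h_if(t_i)$. Then $f(t_j)\le S_{j-1}$, so $S_j\le(1+h_j)S_{j-1}$. Consequently,
$$\bar\chi+\delta=f(t_0)\le S_n\le2\delta\prod_i(1+h_i)\le2\mathrm e\delta .\qquad∎$$

**Proof of Theorem 1.** Set $\chi=q-\hat q$, $\xi_i=z_i-\hat z_i$, $a_i=(r_{u,i}-\hat r_{u,i})/h_i$, and $b_i=(r_{\ell,i}-\hat r_{\ell,i})/h_i$. By (8), these satisfy the differential equations of Lemma 2. Moreover,
$$z_i+q=\frac{2\lambda_{u,i}-\tilde x_i}{h_i},\qquad z_i-q=\frac{2\lambda_{\ell,i}+\tilde x_i}{h_i}.\tag{16}$$
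If $a_i>0$, then $r_{u,i}>0$, and Lemma 1 gives $z_i+q\le2\varepsilon$. As $\hat z_i+\hat q\ge0$, this implies $\xi_i+\chi\le2\varepsilon$. If $a_i<0$, then $\hat r_{u,i}>0$, so $\hat z_i+\hat q=0$ and $\xi_i+\chi\ge-\varepsilon$. The same argument applies to $b_i$ and $\xi_i-\chi$.

Lemma 2 with $\delta=2\varepsilon$ gives $|\chi|\le(4\mathrm e-2)\varepsilon$ and $|\xi_i|\le4\mathrm e\varepsilon$. By Lemma 1 and (16),
$$|H\omega_i+\hat q|\le(4\mathrm e-1)\varepsilon,\qquad|\lambda_{u,i}-\hat\lambda_{u,i}|\le(4\mathrm e-\tfrac12)h_i\varepsilon .$$
Integrating (3) shows that $E_{u,i}\le\lambda_{u,i}$. After the last time in $[0,t]$ at which $\lambda_{u,i}\le h_i\varepsilon/2$, we have $r_{u,i}=0$. Thus $\lambda_{u,i}(t)\le h_i\varepsilon/2+E_{u,i}(t)$. The same estimates hold for $\ell$, and $4\mathrm e<11$. ∎

In the remaining proofs, except that of Proposition 6, the variables $\lambda,r,q,z$ refer to the pooled dynamics.

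**Proof of Lemma 3.** (i) By (8), $\dot z_i\ge-v_i$, with equality where $z_i>|q|$. Together with $z_i\ge|q|$, this gives "$\ge$" in (11). For equality, integrate from the last time in $[t_0,t]$ at which $z_i=|q|$, or from $t_0$ if there is none.

(ii) Taking $t_0=0$ in (11) gives $z_i\le X$. Hence $\max\{\lambda_{u,i},\lambda_{\ell,i}\}=h_i(z_i+|q|)/2$ lies between $h_i|q|$ and $h_iX$. The sum of these maxima is $\max\{\Lambda_u,\Lambda_\ell\}$, and the claim follows.

(iii) The first statement follows from (9). Two absolutely continuous functions have equal derivatives a.e. on the set where they agree. Thus, a.e. where $q\ge0$,
$$\dot z_i\in\{-v_i,\dot q\},\qquad\dot\Lambda_\ell=\tfrac12\sum_ih_i(\dot z_i-\dot q)\le\tfrac12\sum_ih_i[-\dot q-v_i]_+ .\tag{17}$$
Since $\dot q=0$ a.e. where $q=0$, the second statement follows.

(iv) Suppose that $q>0$ and $\dot q=-\kappa'<-\kappa$. Then $\dot z_i\le-\min\{\kappa',v_i\}$, and so
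$$D-D_u=\dot\Lambda_u\le-\psi(\kappa')<-\psi(\kappa),$$
contrary to the hypothesis. Hence $\dot q\ge-\kappa$, and (17) gives the bound on $\dot\Lambda_\ell$. ∎

**Proof of Lemma 4.** Let $\kappa=\kappa_0$ for the first claim and $\kappa=\kappa_+$ for the second. By (10), in both cases
$$\gamma=\tfrac12\sum_ih_i[1-v_i/\kappa]_+ .$$

*General loads.* Suppose that $r_{u,j}(t)>0$, so that $z_j(t)=-q(t)=|q(t)|$. By (11) for node $j$ and the definition of $X$,
$$|q(t-\tau)|\le|q(t)|+\min\{\kappa\tau,X(t)\},\qquad0\le\tau\le t .$$
Inserting this into (11) for node $i$, with $t_0=0$, gives
$$z_i(t)+q(t)\le\max_{\tau\ge0}\big(\min\{\kappa\tau,X(t)\}-v_i\tau\big)=[1-v_i/\kappa]_+X(t).$$
Summing with weights $h_i/2$ yields $\Lambda_u(t)\le\gamma X(t)$. The argument for $r_\ell$ is symmetric.

*Loads with $D\ge D_\ell$.* Fix $t$ and write $X=X(t)$. Let $(t_0,t_1)$ be a connected component of $\{q>0\}\cap(0,t)$, so that $q(t_0)=0$. By Lemma 3(iv), $\dot q\ge-\kappa$ on this interval. Hence
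$$q(t_1-\tau)\le q(t_1)+\min\{\kappa\tau,X\},\qquad0\le\tau\le t_1-t_0.$$
With $\tau_1=\min\{t_1-t_0,X/\kappa\}$, equation (11) gives
$$z_i(t_1)-q(t_1)\le f_i(\tau_1),\qquad f_i(\tau):=\max\{z_i(t_0)-v_i\tau,\ [\kappa-v_i]_+\tau\}.$$
The function $\frac12\sum_ih_if_i$ is convex. Its value at $0$ is $\Lambda_\ell(t_0)$. Its value at $X/\kappa$ is $\gamma X$, because $z_i(t_0)\le X$. Therefore
$$\Lambda_\ell(t_1)\le\max\{\Lambda_\ell(t_0),\gamma X\}.$$
The absolutely continuous function $F=[\Lambda_\ell-\gamma X]_+$ thus has a nonpositive increment over every such component. By Lemma 3(iii), $\dot F\le0$ a.e. where $q\le0$. It follows that $F(t)\le F(0)=0$, that is, $\Lambda_\ell(t)\le\gamma X(t)$. Finally, $r_u\ne0$ implies $q\le0$, and then $\Lambda_u\le\Lambda_\ell\le\gamma X$. ∎

**Proof of Theorem 2 and Corollary 1.** Integrating (9) gives $\Lambda_u\ge Q_u$. Fix $t$ and consider the last time in $[0,t]$ at which $\Lambda_u\le\gamma X(t)$. By Lemma 4, $r_u=0$ a.e. between that time and $t$. The same reasoning applies to $\Lambda_\ell$, so
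$$Q_u\le\Lambda_u\le Q_u+\gamma X,\qquad Q_\ell\le\Lambda_\ell\le Q_\ell+\gamma X .$$
Taking running maxima and using Lemma 3(ii) gives $J^\star\le X\le J^\star+\gamma X$. Hence
$$J^\star\le X\le\Gamma J^\star,\qquad\gamma X\le(\Gamma-1)J^\star .\tag{18}$$
By Theorem 1 and Lemma 3(ii), each of
$$|J-X|,\qquad\Big|\sum\nolimits_jE_{u,j}-\Lambda_u\Big|,\qquad\Big|\sum\nolimits_jE_{\ell,j}-\Lambda_\ell\Big|,\qquad|H\omega_i+\Lambda_u-\Lambda_\ell|$$
is at most $C$. Together with Proposition 1, this proves (7) and Corollary 1. If $D\ge D_\ell$, the same argument applies with $\Gamma_+$. ∎

**Proof of Theorem 3 and Corollary 2.** Let $\kappa=\kappa_0$ in the first case and $\kappa=\kappa_+$ in the second. By (10),
$$P_-=\psi(\kappa)\ge\Delta,\qquad\Gamma'=\kappa/P_-,\qquad\kappa\le\max_iv_i .$$
The integral $\int_0^t(D-D_u)$ stays in $[0,Q_0]$ and therefore equals $Q_u(t)$. Since $D_\ell<D_u$, this also gives $Q_\ell\le Q_0$. Hence $J^\star(t_j)=Q_u(t_j)=Q_0$.

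*Step 1: The state at $t_j$.* By Lemma 3(iii), and Lemma 3(iv) with $0$ in place of $\kappa$, $\Lambda_\ell$ does not increase during an overload. Between overloads, the same lemma gives
$$\dot\Lambda_\ell\le\max\{P_--\Delta,\ 0,\ \kappa-P_-\}\le P_- ,$$
so $\Lambda_\ell$ grows by at most $Q_0$.

We show by induction that $\Lambda_\ell(t_j)=0$. If this holds for all smaller indices, then $\Lambda_\ell\le Q_0$ on $[0,t_j]$. By (9), $\Lambda_u-Q_u$ is nonnegative and nondecreasing. Thus $\Lambda_u(t_j)\ge Q_0$ is the maximum of $\Lambda_u$ on $[0,t_j]$. Lemma 3(ii) now gives $\Lambda_u(t_j)=X(t_j)=:X_j$. Since $\Lambda_u\le(X+q)/2$, we get $q(t_j)=X_j$ and $\Lambda_\ell(t_j)=0$.

Therefore $\lambda(t_j)=(0,X_jh)$, and $Q_\ell(t_j)\le\Lambda_\ell(t_j)=0$.

*Step 2: The limit cycle.* The sequence $X_j$ is nondecreasing, and by (18) its limit satisfies $X_\infty\le\Gamma'Q_0$. The period map is continuous by Proposition 2. Hence the solution that starts from $(0,X_\infty h)$ at the end of an overload is periodic. Since $D-D_u$ has zero mean, (9) shows that $r_u=0$ a.e. along this solution.

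*Step 3: Its amplitude.* Measure time from the end of an overload. For $D=D_u-\psi(\kappa)$ and an initial state $(0,X_0h)$, the solution on $[0,X_0/\kappa]$ is
$$q=X_0-\kappa t,\qquad z_i=X_0-\min\{\kappa,v_i\}\,t .\tag{19}$$
Indeed, (4) holds with $r_u=0$, $r_{\ell,i}=h_i[v_i-\kappa]_+$, and $\hat P=P_u+\dot\lambda_u$.

Suppose that $X_\infty<\Gamma'Q_0$. Then $t_*=X_\infty/\kappa<Q_0/P_-$. By (19), the periodic solution has $q(t_*)=0$, and $z_i(t_*)=0$ at a node $i$ with maximal $v_i$. On $(t_*,Q_0/P_-)$,
$$\dot\Lambda_u=-P_-<0,\qquad\dot\Lambda_\ell\ge P_--\Delta\ge0 .$$
Thus $q<0$ on this interval, so $r_\ell=0$ as well. Then $\dot z_i=-v_i$, and $z_i$ becomes negative, a contradiction.

Hence $X_\infty=\Gamma'Q_0$, and $|J-X|\le C$ completes the proof of Theorem 3.

The first condition of Corollary 2 says that $h=d$, which is equivalent to $\Gamma=1$. If it holds, the remaining claims follow from Theorem 2. If it fails, Theorem 3 with $Q_0\to\infty$ shows that $J-J^\star$ is not uniformly bounded. ∎

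**Proof of Proposition 3.** The scaling maps $(\alpha,\mu,\Sigma,H)$ to $(s\alpha,\mu/s,\sqrt s\,\Sigma,H/s)$. The new value of $T_0$ is at most $T_0/\sqrt s$, so $R$ and $\bar\sigma$ do not increase. The first claim follows from (5).

For the second, take a constant load with $D_\ell\le D\le D_u$ and $P_{L,1}>P_{u,1}$. Then $J^\star\equiv0$. With $C$ and $H$ denoting the unscaled constants, Corollary 1 gives $|\omega_i|\le\sqrt s\,C/H$. Thus $|\dot P_1|\le2L_{11}\sqrt s\,C/H$. Since $P_1(0)=P_{L,1}$,
$$\sup_tE_{u,1}(t)\ge\frac{H(P_{L,1}-P_{u,1})^2}{4L_{11}C\sqrt s}.\qquad∎$$

**Proof of Proposition 4.** Let $\gamma=1-1/\Gamma_+$. On $[0,t_1]$, the pooled solution is $\lambda=(0,P_+t\,h)$, so $q(t_1)=Q_0$.

Fix $t\ge t_1$. By Lemma 4 and (9), $\Lambda_\ell\le\gamma X(t)$ on $[0,t]$, and on $[t_1,t]$ the total $\Lambda_u$ does not increase while it exceeds $\gamma X(t)$. Hence $X(t)\le\max\{Q_0,\gamma X(t)\}$, which forces $X(t)=Q_0$. In particular, $-q\le\Lambda_\ell\le\gamma Q_0$.

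Now let $D=D_\ell$ after $t_1$. By (19) with $\kappa=\kappa_+$, the solution reaches $\Lambda_u=\Lambda_\ell=\gamma Q_0$. Since $\dot\Lambda_\ell=\mathbb 1^{\mathsf T}r_\ell\ge0$, from then on $\Lambda_\ell=\gamma Q_0$, $r_\ell=0$, and $\dot q=\dot\Lambda_u$.

Let $S=\{i:\lambda_{u,i}>0\}$. Almost everywhere, $\dot\lambda_{u,i}=h_i(\dot q-v_i)/2$ for $i\in S$, and $\dot\lambda_{u,i}=0$ otherwise. Summing gives
$$\dot\Lambda_u=-\frac{\Delta\,d(S)}{2-h(S)}\le-\tfrac12\min_i\Delta_i\qquad\text{while }\Lambda_u>0 .$$
Thus $q=-\gamma Q_0$ after a finite time. All claims now follow from Theorem 1. ∎

**Proof of Proposition 5.** Let $\phi_i=\sum_jw_{ij}\big(\sin(\theta_i-\theta_j)-(\theta_i-\theta_j)\big)$. A trajectory of the nonlinear model solves (1)–(2) with the load $P_L+\phi$. This load has the same total as $P_L$, because $\mathbb 1^{\mathsf T}\phi=0$. Moreover,
$$|\phi_i|\le\frac16\sum_jw_{ij}|\theta_i-\theta_j|^3\le\frac{\|\theta\|_L^3}{6\sqrt{w_{\min}}}.$$
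Hence $\|\theta\|_L\le\sqrt2R'$ implies $\|\phi\|_\infty\le\frac{2\sqrt2}{3}\sigma<\sigma$, and this holds at $t=0$. Conversely, as long as $\|\phi\|_\infty\le\sigma$, Lemma 1 with $2\sigma$ gives $\|\theta\|_L\le\sqrt2R'$. By continuity, $\|\phi\|_\infty$ never reaches $\sigma$. Theorems 1–3 therefore apply to the load $P_L+\phi$. ∎

**Proof of Proposition 6.** We use $p,Y,W,U$ from the proof of Lemma 1. Below, $c,c_1,c_2$ are positive constants that depend on the load only through $\sigma$.

For (13), we have $\langle\lambda-\bar\lambda,r\rangle_K\le0$. The term $[g_{u,i}]_+-[g_{\ell,i}]_+$ is nondecreasing in $p_i$ and has absolute value at most $\sigma$ at $p_i=0$. Its product with $p_i$ is therefore at least $-\sigma|p_i|$. Also, $\|\omega+Kx\|+\|\dot x\|\le c(\|p\|+1)$. Steps 2 and 3 of that proof become
$$\dot W\le-\|p\|_M^2+c(\|p\|+Y),\qquad\dot U\le-\tfrac12Y^2+c(\|p\|^2+1).$$
For small $\eta>0$, the function $V=W+\eta U$ is bounded above and below by positive multiples of $\|p\|^2+Y^2$, and $\dot V\le-c_1V+c_2$. Thus $p$ and $Y$ are bounded.

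Since $r_j>0$ implies $\lambda_j=0$, all conclusions of Lemma 1 hold for suitable $R$ and $\varepsilon$. The proofs of Theorems 1–3 use the controller only through these conclusions, $\lambda\ge0$, and $\dot\lambda=g+r$ with $r\ge0$. ∎
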